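\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\Sph}{\mathsf{S}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf Approximate Tracking of Arbitrary Motions of a Rigid-Link Chain by One Quadrotor, with the Sharp Thrust Cost for Generic Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a quadrotor UAV carrying a payload on a chain of $n$ rigid links with passive spherical joints, and we ask which motions of the whole chain it can produce. If the inputs are not limited and the links can bear compression, then every smooth motion with bounded velocity and acceleration, dynamically feasible or not, can be followed for all time within any tolerance $\eps$. In particular, the chain can hover in any shape. An explicit full-state controller achieves this with positive thrust of order $\eps^{-(2^n-1)}$. We prove that this exponent is optimal among all control inputs, for every motion that satisfies an explicit generic condition. We also prove that compression is necessary whenever the motion is infeasible.
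\end{abstract}

\section{Introduction}

A load suspended from a quadrotor is commonly modeled with a single taut link~\cite{SLK13}. To describe maneuvers in which the cable deforms, Goodarzi, Lee and Lee replaced that link by a chain of $n$ links, derived its dynamics on $\SO\times\Re^3\times(\Sph^2)^n$, and proved local stability of the hanging equilibrium under a geometric controller~\cite{GLL13,GLL15}. Local stabilization of the other vertical equilibria is studied in~\cite{LLM12} for a chain on a cart. Kotaru, Wu and Sreenath showed that the quadrotor model is differentially flat, and they tracked its feasible trajectories by linearization~\cite{KWS18}. Rotating chains are manipulated in~\cite{PP16}, and a continuum cable is steered by predictive control in~\cite{RSC26}.

In the stabilization and tracking results for this model, however, the target must solve the equations of motion. The shape of the chain is then not a free choice, since the path of the payload determines the direction of every taut link. This leaves a basic question about the model. With four inputs and $2n+6$ degrees of freedom, which deformations can the quadrotor impose, and how much thrust do they require?

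Vibration is known to create new equilibria of pendulums. Examples include the inverted multiple pendulum~\cite{Ach93}, an $n$-pendulum shaken along a line~\cite{WB98}, and a double pendulum with a moving pivot~\cite{BR10}. There are also general sufficient conditions under which oscillatory inputs approximate arbitrary configuration paths of a mechanical system~\cite{MCB03,BS10}. We are not aware that they have been verified for this chain, and they give no lower bound on the inputs. For driftless systems, approximation of arbitrary paths is well understood~\cite{Liu97,MS03}, and its cost is governed by the length of the Lie brackets involved~\cite{Jea03}. For a car with $n$ trailers, that length grows linearly in $n$ at regular configurations, and exponentially only at singular ones~\cite{Jea96}.

The first part of this paper shows that a single quadrotor can impose any deformation on the chain of~\cite{GLL13}, provided that its inputs are not limited. For any $n$, masses and lengths, and from any initial state, all $n+1$ masses can be made to follow any smooth motion with bounded velocity and acceleration within $\eps$, after an arbitrarily short transient. No configuration is excluded. Our controller uses positive thrust of order
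\begin{align*}
\eps^{-(2^n-1)}.
\end{align*}
With no bound claimed on the inputs, a maneuver of finite duration can also be ended exactly at the prescribed state.

The second part shows that this order is a property of the chain. For a generic motion, every input that achieves accuracy $\eps$ has a mean thrust of at least the same order. Thus the exponent doubles with each link, and it does so at generic configurations. These results use the fact that the links of~\cite{GLL13} can push as well as pull. We prove that this is unavoidable: links that only pull cannot approximate an infeasible motion.

Section~\ref{sec:DM} recalls the model, and Sections~\ref{sec:SM} and~\ref{sec:FM} construct the controllers. Section~\ref{sec:LB} gives the lower bounds, and Section~\ref{sec:EX} gives an example. The proofs are collected in the Appendix.

\section{Dynamic Model of a Quadrotor with a Chain of Links}\label{sec:DM}

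We use the model of~\cite{GLL13} without change. Gravity acts along $e_3$. The quadrotor has mass $m_0$, inertia $J$, position $x_0\in\Re^3$, attitude $R\in\SO$ and body angular velocity $\Omega$. Its inputs are the thrust $f\in\Re$ and the moment $M\in\Re^3$. For $1\le i\le n$, link $i$ has length $l_i>0$ and direction $q_i\in\Sph^2$, and it ends in a point mass $m_i>0$ at
\begin{align*}
x_i=x_{i-1}+l_iq_i.
\end{align*}
The last mass is the payload. Collisions are not modeled. We write $|\cdot|$ for the Euclidean norm, and $\hat ab=a\times b$.

\subsection{Equations of Motion}

Let $\sigma_i\in\Re$ be the tension in link $i$, that is, the multiplier of its length constraint. By d'Alembert's principle, the Euler-Lagrange equations of~\cite{GLL13} are equivalent to
\begin{gather}
m_i\ddot x_i=m_ige_3+F_i-F_{i+1},\quad 0\le i\le n,\label{eq:newton}\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M,\label{eq:att}
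\end{gather}
where $F_0=-fRe_3$, $F_i=-\sigma_iq_i$ for $1\le i\le n$, and $F_{n+1}=0$.

Differentiating the length constraint twice gives
\begin{align}
q_i\cdot(\ddot x_i-\ddot x_{i-1})=-l_i|\dot q_i|^2.\label{eq:con}
\end{align}
Set $q_0=Re_3$, $\sigma_0=f$ and $\sigma_{n+1}=0$. Then \eqref{eq:newton} and \eqref{eq:con} yield, for $1\le i\le n$,
\begin{align}
\frac{q_{i-1}\cdot q_i}{m_{i-1}}\sigma_{i-1}
&=\Big(\frac1{m_{i-1}}+\frac1{m_i}\Big)\sigma_i\nonumber\\
&\quad-\frac{q_i\cdot q_{i+1}}{m_i}\sigma_{i+1}-l_i|\dot q_i|^2.\label{eq:rec}
\end{align}

\subsection{Subchains}

\emph{Subchain $k$} consists of the masses $k,\ldots,n$ and the links between them. It is a Lagrangian system driven by the force $F_k$. Its inertia is positive-definite and depends only on $q=(q_{k+1},\ldots,q_n)$, which lies in a compact manifold. Hence each acceleration $\ddot x_j$ with $j\ge k$, and each tension $\sigma_j$ with $j>k$, has the form
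\begin{align}
L(q)F_k+\ell(q,\dot q),\qquad |\ell|\le C(1+|\dot q|^2),\label{eq:aff}
\end{align}
with $L$ and $\ell$ smooth.

Conversely, take a motion of subchain $k$ and a curve $q_k(t)\in\Sph^2$ such that $F_k$ is a multiple of $q_k$. Setting $x_{k-1}=x_k-l_kq_k$ gives a motion of subchain $k-1$ under the force
\begin{align}
F_{k-1}=F_k+m_{k-1}(\ddot x_k-l_k\ddot q_k-ge_3).\label{eq:inv}
\end{align}

\section{Control System Design for a Simplified Model}\label{sec:SM}

\subsection{Control Problem Formulation}

A \emph{reference} is a smooth curve $\bar x=(\bar x_0,\ldots,\bar x_n)$, defined for $t\ge0$, with bounded first and second derivatives, such that each $\bar q_i=(\bar x_i-\bar x_{i-1})/l_i$ is a unit vector. An \emph{attitude reference} is a smooth curve $\bar R(t)\in\SO$ with bounded first and second derivatives. Let $\tilde x_i=x_i-\bar x_i$. A solution \emph{follows $\bar x$ within $\eps$} on an interval if $|\tilde x_i|\le\eps$ there for all $0\le i\le n$.

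To realize $\bar x$ exactly, link $k$ would have to carry the force
\begin{align}
\bar N_k=\sum_{j=k}^n m_j(ge_3-\ddot{\bar x}_j).\label{eq:Nbar}
\end{align}
The reference is \emph{infeasible} if $\bar N_k\times\bar q_k\neq0$ for some $k\geq 1$ at some time. For example, a constant reference is infeasible unless all of its links are vertical. We wish to follow every reference, including the infeasible ones.

\subsection{Simplified Model}

As in~\cite{GLL13}, we first regard $F_0\in\Re^3$ as the input. The design proceeds from the payload upward. Subchain $k$ requests a force $A_k$, and the controller records the error in the delivered impulse:
\begin{align}
\dot r_k=F_k-A_k,\qquad r_k(0)=0,\qquad 0\le k\le n.\label{eq:r}
\end{align}
Here $F_k$ is computed from the state and $F_0$ by \eqref{eq:aff}. In the simplified model we apply $F_0=A_0$, so that $r_0=0$.

The following heuristic explains the design. A link that swings through an angle $\eps$ at frequency $\nu$ transmits a mean sideways force $a$ if its tension oscillates in phase with amplitude about $a/\eps$. This shakes the lower masses at speed $a/(\eps\nu)$, which they can tolerate if $\nu$ is a large multiple of $a/\eps$. Producing the swing takes a force of order $\eps\nu^2$. Each link therefore turns a request of size $a$ into a request of size $a^2/\eps$.

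\subsection{Oscillatory Control System}

For $\eps\in(0,1]$ and a small $\eta\in(0,1)$, set $a_n=1/\eta$ and
\begin{align}
\mu_k=\eta^{n-k},\qquad \nu_k=\frac{a_k}{\eps\mu_k\eta},\qquad a_{k-1}=\frac{\eps\nu_k^2}{\eta}.\label{eq:par}
\end{align}
For fixed $\eta$, $a_k$ is a constant multiple of $\eps^{-(2^{n-k}-1)}$. The request of the payload is
\begin{align}
A_n=m_n(\ddot{\bar x}_n-ge_3-\tilde x_n-\dot{\tilde x}_n)+r_n.\label{eq:An}
\end{align}

For $1\le k\le n$, \emph{stage $k$} defines $A_{k-1}$. We omit the index $k$ from its local variables, and from $\mu_k,\nu_k,a_k$. Let $E(t)\in\SO$ solve $\dot E=(\bar q_k\times\dot{\bar q}_k)^\wedge E$ with $E(0)e_3=\bar q_k(0)$. Then $Ee_3=\bar q_k$, and $\dot E,\ddot E$ are bounded. While $q_k\cdot\bar q_k>0$, define the deflection $\theta\in\Re^2$ and the axial force $\phi\in\Re$ by
\begin{align}
E^Tq_k=\frac{[\theta;1]}{\sqrt{1+|\theta|^2}},\qquad E^TF_k=\phi\,[\theta;1].\label{eq:theta}
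\end{align}
Applying \eqref{eq:aff} to subchain $k-1$ gives
\begin{align}
[\ddot\theta;\phi]=\Pi F_{k-1}+\varpi,\label{eq:Pi}
\end{align}
where $\Pi\in\Re^{3\times3}$ is a smooth function of $(E,\theta,q_{k+1},\ldots,q_n)$, and $|\varpi|\le C(1+\sum_{j\ge k}|\dot q_j|^2)$ for $|\theta|\le1$.

The matrix $\Pi$ is invertible. Indeed, at a given state, $(\ddot\theta,\phi)$ determines $\ddot q_k$ and $F_k$, then $\ddot x_k$ by \eqref{eq:aff}, and then $F_{k-1}$ by \eqref{eq:inv}. By compactness, $\Pi$, its first partial derivatives, and $\Pi^{-1}$ are bounded for $|\theta|\le1$.

Split $E^Tr_k=[r_\perp;r_\parallel]$ and $h=\Pi r_{k-1}=[h_\perp;h_\parallel]$ in $\Re^2\times\Re$. Introduce one more controller state by $\dot y=r_\parallel$, $y(0)=0$. With $\mathsf c=\cos\nu t$ and $\mathsf s=\sin\nu t$, define the scaled errors
\begin{gather}
X_1=\frac{\nu y}{\mu}-1+\mathsf c,\qquad X_2=\frac{r_\parallel-h_\parallel}{\mu}-\mathsf s,\nonumber\\
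Z=\frac{r_\perp-h_\parallel\theta}{\eps\mu},\quad \Theta=\frac\theta\eps,\quad W=\frac{\dot\theta-h_\perp}{\eps\nu}.\label{eq:S}
\end{gather}
The request passed to the next mass is
\begin{align}
A_{k-1}=\Pi^{-1}\big([\eps\nu^2\Gamma;\,\mu\nu\Phi]-\varpi\big),\label{eq:A}
\end{align}
where
\begin{align*}
\Phi&=\mathsf c-X_1-X_2,\\
\Gamma&=\mathsf sZ-(1+\mathsf c^2-3\mathsf s\mathsf c)\Theta-(1+\mathsf c^2)W.
\end{align*}
The use of correlated sinusoids is standard~\cite{Liu97,MCB03}. The feature that matters here is that no request is differentiated. Consecutive stages interact through the impulse errors $r_k$, and these only need to be smaller than constants independent of $\eps$.

\begin{prop}\label{prop:simple}
For every reference $\bar x$ there are $\eta,C>0$ with the following property. For each $\eps\in(0,1]$, apply $F_0=A_0$ as defined by \eqref{eq:r}--\eqref{eq:A}, and start with the position and velocity of $\bar x$. Then the solution exists for all $t\ge0$, follows $\bar x$ within $C\eps$, and satisfies $|F_0|\le C\eps^{-(2^n-1)}$.
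\end{prop}
\begin{proof}
The proof is in Appendix A.
\end{proof}

\section{Controller Design for the Full Model}\label{sec:FM}

We now restore $F_0=-fRe_3$ and the attitude dynamics. There are two ways to deliver the request $A_0$. If the attitude is free, the quadrotor can tumble and modulate a positive thrust. If the attitude is prescribed as well, the thrust axis can be treated as one more link. The second design uses thrust of both signs, as the model of~\cite{GLL13} permits.

\begin{prop}\label{prop:full}
Fix a reference $\bar x$, any initial state of \eqref{eq:newton}--\eqref{eq:att}, and $t_1>0$. The following hold for all $\eps\in(0,1]$, with $C$ independent of $\eps$.

(i) There are smooth bounded inputs for which the solution follows $\bar x$ within $\eps$ on $[t_1,\infty)$, and
\begin{align*}
0<f\le C\eps^{-(2^n-1)}.
\end{align*}

(ii) Given also an attitude reference $\bar R$, there are smooth inputs for which the solution follows $\bar x$ within $\eps$ and satisfies $|R-\bar R|\le\eps$ on $[t_1,\infty)$, and
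\begin{align*}
|f|\le C\eps^{-2^n},\qquad |M|\le C\eps^{-(2^{n+1}-1)}.
\end{align*}

If the initial state is that of the references, one may take $t_1=0$.
\end{prop}
\begin{proof}
The proof is in Appendix B.
\end{proof}

Only configurations are approximated, and the velocities become large as $\eps\to0$. The vibration can nevertheless be removed exactly at the end of a maneuver.

\begin{prop}\label{prop:exact}
Let $T,\eps>0$, and let $(\bar x,\bar R)$ be references. There are smooth inputs on $[0,T]$ and a solution whose configuration and velocity equal those of $(\bar x,\bar R)$ at $t=0$ and $t=T$, and which follows $\bar x$ within $\eps$ on $[0,T]$. One may require in addition either that $f>0$, or that $|R-\bar R|\le\eps$ on $[0,T]$.
\end{prop}
\begin{proof}
The proof is in Appendix C.
\end{proof}

In particular, every state can be brought exactly to the hanging equilibrium in any positive time. Moreover, any smooth path of the chain that clears a set of obstacles by a positive margin can be flown without collision. In the absence of input limits, motion planning for this model is therefore a purely geometric problem.

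\section{Lower Bounds on the Control Inputs}\label{sec:LB}

For $n\ge2$, we call a reference \emph{generic at $t_0$} if, at that time,
\begin{gather}
\bar q_i\cdot\bar q_{i+1}\ne0\quad\text{for }1\le i<n,\label{eq:g1}\\
\det[\,ge_3-\ddot{\bar x}_n,\ \bar q_{n-1},\ \bar q_n\,]\ne0.\label{eq:g2}
\end{gather}
These conditions are open and dense. For a constant reference, they say that no joint has a right angle, and that the last two links span a plane that is not vertical. This holds for almost every shape.

The bounds below apply to arbitrary integrable inputs and arbitrary initial states. They therefore cover every feedback or open-loop design.

\begin{prop}\label{prop:lower}
Let $n\ge2$, and let $\bar x$ be generic at an interior point $t_0$ of a compact interval $I$. There are $c,\eps_0>0$ such that the following hold for $\eps\le\eps_0$.

(i) Every solution that follows $\bar x$ within $\eps$ on $I$ satisfies
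\begin{align*}
\int_I|f|\,dt\ge c\,\eps^{-(2^n-1)}.
\end{align*}

(ii) Let $\bar R$ be an attitude reference with $\bar Re_3\cdot\bar q_1\neq0$ at $t_0$, and allow $c,\eps_0$ to depend on it. If, in addition, $|R-\bar R|\le\eps$ on $I$, then
\begin{align*}
\int_I|f|\,dt\ge c\,\eps^{-2^n},\qquad \int_I|M|\,dt\ge c\,\eps^{-(2^{n+1}-1)}.
\end{align*}
\end{prop}
\begin{proof}
The proof is in Appendix D.
\end{proof}

Under these conditions, all three exponents of Proposition~\ref{prop:full} are optimal, both for the peak input and for its mean over $I$. The next result needs no genericity.

\begin{prop}\label{prop:comp}
Let $1\le k\le n$, and suppose that $\bar N_k\times\bar q_k\neq0$ at an interior point of a compact interval $I$. There are $c,\eps_0>0$ such that every solution that follows $\bar x$ within $\eps\le\eps_0$ on $I$ satisfies
\begin{align*}
\int_I\max\{-\sigma_k,0\}\,dt\ge\frac c\eps,\qquad \int_I|f|\,dt\ge\frac c\eps.
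\end{align*}
\end{prop}
\begin{proof}
The proof is in Appendix E.
\end{proof}

The second inequality shows that the exponent $2^n-1$ is also optimal for $n=1$ and any infeasible reference. The first shows that an infeasible reference cannot be approximated arbitrarily well if the compression of the links is bounded, as it is for a rope.

\section{Example}\label{sec:EX}

Take five links, as in the simulation of~\cite{GLL13}, and the constant reference
\begin{align*}
\bar x_0=0,\qquad \bar q_i=[\cos(i\pi/3);\ \sin(i\pi/3);\ 0].
\end{align*}
The chain is asked to hover as five sides of a horizontal regular hexagon. Here $\bar q_i\cdot\bar q_{i+1}=1/2$ and $\det[e_3,\bar q_4,\bar q_5]=\sqrt3/2$, so the reference is generic.

By Propositions~\ref{prop:full} and~\ref{prop:lower}, this shape can be held forever within any $\eps$. For small $\eps$, the infimum of the peak thrust that does so lies between $c\eps^{-31}$ and $C\eps^{-31}$. In our controller, the links oscillate at frequencies of order $\eps^{-1},\eps^{-2},\eps^{-4},\eps^{-8},\eps^{-16}$, counted from the payload. Under a large thrust limit $f_{\max}$, the best accuracy attainable by any controller is of order $f_{\max}^{-1/31}$.

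\section{Conclusions}

With unlimited inputs and links that bear compression, one quadrotor can make an $n$-link chain follow any smooth motion with bounded velocity and acceleration to any accuracy. For generic motions, the thrust required is of exact order $\eps^{-(2^n-1)}$. Precise control of a generic shape is therefore possible in principle for every $n$, but no controller can avoid a cost that becomes prohibitive after a few links. We have not determined the optimal exponent for infeasible references that violate \eqref{eq:g1} or \eqref{eq:g2} at all times, and we have not studied robustness to modeling errors.

\section*{Appendix}

\subsection*{A. Proof for Proposition~\ref{prop:simple}}

In this proof, $C$ and the constants in $O(\cdot)$ depend only on the model and the reference, and not on $\eps$, $\eta$ or time. We take $\eta$ small relative to these constants.

Let $S_k=(X_1,X_2,Z,\Theta,W)$ be the variables \eqref{eq:S} of stage $k$. They vanish at $t=0$. For use in Appendix B, we allow $r_0\neq0$. Consider an interval $[0,T]$ on which the solution exists and
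\begin{align}
|r_0|\le4\mu_0,\qquad |S_k|\le1\quad(1\le k\le n).\label{eq:boot}
\end{align}
In particular, $|\theta|\le\eps\le1$ at every stage. We show that $|S_k|\le1/2$ on $[0,T]$.

\emph{Step 1: impulse errors.} Suppose that $|r_{k-1}|\le4\mu_{k-1}=4\eta\mu_k$. At stage $k$, \eqref{eq:S} gives
\begin{gather}
|h|\le C\eta\mu,\qquad |y|\le3\mu/\nu,\nonumber\\
|r_\parallel|\le2\mu+|h|,\qquad |r_\perp|\le\eps(\mu+|h|).\label{eq:hb}
\end{gather}
Hence $|r_k|\le3\mu+2|h|\le4\mu_k$. By induction, these bounds hold at every stage.

\emph{Step 2: the payload.} At stage $n$, \eqref{eq:hb} gives $y=O(\eps)$ and $r_\perp=O(\eps)$. Therefore
\begin{align*}
r_n=\dot y\,\bar q_n+E[r_\perp;0]=\frac d{dt}(y\bar q_n)+O(\eps).
\end{align*}
Put $z_1=\tilde x_n-y\bar q_n/m_n$ and $z_2=\dot{\tilde x}_n-r_n/m_n$. From \eqref{eq:newton}, \eqref{eq:r} and \eqref{eq:An},
\begin{align*}
\dot z_1=z_2+O(\eps),\qquad \dot z_2=-\tilde x_n-z_2=-z_1-z_2+O(\eps).
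\end{align*}
Both start at zero, so $z_1$, $z_2$ and $\tilde x_n$ are $O(\eps)$. It follows that $|A_n|,|\dot x_n|\le C\le a_n$. Since $|q_k-\bar q_k|\le|\theta|\le\eps$ at every stage, we also have $\tilde x_i=O(\eps)$ for all $i$.

\emph{Step 3: velocities and requests.} Suppose that $|A_k|\le a_k$, and that $|\dot x_j|\le a_k$ for $j\ge k$. At stage $k$ we have $\eps\nu\ge a\ge1$, so
\begin{align*}
|\dot\theta|\le\eps\nu+|h|\le C\eps\nu.
\end{align*}
Thus $\dot x_{k-1}$ and all $\dot q_j$ with $j\ge k$ are $O(\eps\nu)$. Consequently $\dot\Pi=O(\eps\nu)$ and $\varpi=O(\eps^2\nu^2)$, and \eqref{eq:A} gives
\begin{align*}
|A_{k-1}|\le C(\eps\nu^2+\mu\nu+\eps^2\nu^2)\le 3C\eps\nu^2\le a_{k-1}.
\end{align*}
Also $|\dot x_j|\le C\eps\nu\le a_{k-1}$ for $j\ge k-1$. By induction from $k=n$, these estimates hold at every stage, and $|A_0|\le a_0$.

\emph{Step 4: the scaled dynamics.} Fix a stage, and recall that $a=\eps\nu\mu\eta$. Steps 1 and 3 give
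\begin{align*}
\dot\Pi r_{k-1}=O(a),\qquad h_\parallel\dot\theta=O(a).
\end{align*}
Substitute $F_{k-1}=A_{k-1}+\dot r_{k-1}$ into \eqref{eq:Pi}, and use $\Pi\dot r_{k-1}=\dot h-\dot\Pi r_{k-1}$. This yields
\begin{align*}
[\ddot\theta;\phi]=[\eps\nu^2\Gamma;\,\mu\nu\Phi]+\dot h+O(a).
\end{align*}
By \eqref{eq:r}, \eqref{eq:theta} and $|A_k|\le a$,
\begin{align*}
[\dot r_\perp;\dot r_\parallel]=\phi\,[\theta;1]+O(a).
\end{align*}
The term $\dot h$, for which we have no small bound, cancels in the combinations used in \eqref{eq:S}:
\begin{align*}
\tfrac d{dt}(r_\parallel-h_\parallel)&=\mu\nu\Phi+O(a),\\
\tfrac d{dt}(r_\perp-h_\parallel\theta)&=\mu\nu\Phi\theta+O(a),\\
\tfrac d{dt}(\dot\theta-h_\perp)&=\eps\nu^2\Gamma+O(a).
\end{align*}
Let a prime denote differentiation with respect to $\tau=\nu t$. Dividing by the scales in \eqref{eq:S}, we obtain
\begin{gather*}
X_1'=X_2+O(\eta),\qquad X_2'=-X_1-X_2+O(\eta),\\
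Z'=\Phi\Theta+O(\eta),\quad \Theta'=W+O(\eta),\quad W'=\Gamma+O(\eta).
\end{gather*}
The first line gives $X_1,X_2=O(\eta)$. As $|\Theta|\le1$, it follows that $Z'=\mathsf c\Theta+O(\eta)$.

Now define $\zeta_1=\Theta+\mathsf cZ$ and $\zeta_2=W-\mathsf sZ+\mathsf c^2\Theta$. Substituting the definition of $\Gamma$ gives
\begin{gather*}
\zeta_1'=\zeta_2+O(\eta),\qquad \zeta_2'=-\zeta_1-\zeta_2+O(\eta),\\
Z'=-\mathsf c^2Z+\mathsf c\zeta_1+O(\eta).
\end{gather*}
Hence $\zeta_1,\zeta_2=O(\eta)$. Since $\mathsf c^2$ is periodic with mean $1/2$, the last equation gives $Z=O(\eta)$. Therefore $|S_k|\le C\eta\le1/2$.

In the simplified model $r_0=0$, so by continuity \eqref{eq:boot} holds as long as the solution exists. On bounded time intervals, the above bounds confine the solution to a compact subset of the domain of the controller. It therefore exists for all $t\ge0$. Steps 2 and 3, with $\eta$ now fixed, give the stated estimates.

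\subsection*{B. Proof for Proposition~\ref{prop:full}}

The configuration manifold is connected. We may therefore change the references on $[0,t_1)$, independently of $\eps$, so that they start at the given state. It suffices to obtain accuracy $C\eps$, since $\eps$ can then be rescaled.

(i) Let $R_*(\tau)=\exp(\tau\hat e_1)\exp(2\tau\hat e_2)$, and put
\begin{align*}
b_*=-R_*e_3=-[\sin2\tau;\ -\sin\tau\cos2\tau;\ \cos\tau\cos2\tau].
\end{align*}
This periodic curve has zero mean, and its values span $\Re^3$. Let $\tau=a_0t/(\eta\mu_0)$. Choose a smooth attitude history that has the given initial attitude and angular velocity, and that equals $R_*(\tau)$ for $\tau\ge1$. Define $M$ by \eqref{eq:att}. Then $b=-Re_3$ has a bounded primitive $\beta(\tau)=\int_0^\tau b$. For a constant $K$, set
\begin{align*}
Y=\frac{r_0}{\eta\mu_0}-K\beta,\qquad f=a_0(K-b\cdot Y).
\end{align*}
Since $\dot r_0=fb-A_0$, we have
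\begin{align*}
Y'=-bb^TY-A_0/a_0,\qquad Y(0)=0.
\end{align*}
The homogeneous equation never increases $|Y|$. For $\tau\ge1$ it is a strict contraction over each period, because a solution of constant norm is constant and orthogonal to every value of $b_*$. Hence there is an absolute constant $K_0$, independent of $K$, such that $|Y|\le K_0$ as long as $|A_0|\le a_0$.

Take $K=K_0+1$. On any interval $[0,T]$ where \eqref{eq:boot} holds, Step 3 gives $|A_0|\le a_0$. Therefore
\begin{align*}
a_0\le f\le2Ka_0,\qquad |r_0|\le C\eta\mu_0\le2\mu_0.
\end{align*}
Together with Step 4, this improves every inequality in \eqref{eq:boot}, and the conclusion follows as in Appendix A.

(ii) Add a stage $0$, with $q_0=Re_3$, $E=\bar R$, $h=0$, and $\mu_0,\nu_0$ from \eqref{eq:par}. Let $Q(\theta)$ be the rotation of least angle that takes $e_3$ to $[\theta;1]/\sqrt{1+|\theta|^2}$. It is smooth in $\theta$. Impose
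\begin{gather*}
R=\bar RQ(\theta),\qquad \ddot\theta=\eps\nu_0^2\Gamma,\\
f=-\mu_0\nu_0\Phi\sqrt{1+|\theta|^2},
\end{gather*}
with $M$ defined by \eqref{eq:att}. Then $\phi=\mu_0\nu_0\Phi$.

Replace the first condition of \eqref{eq:boot} by $|S_0|\le1$, which implies it. Steps 1--3 are unchanged, and Step 4 applies to stage $0$ as well. Thus $|S_k|\le1/2$ for $0\le k\le n$ and all $t\ge0$. It follows that $|R-\bar R|\le C\eps$, $|f|\le C\nu_0$, and
\begin{align*}
|M|\le C(1+|\dot\theta|^2+|\ddot\theta|)\le C'\eps\nu_0^2.
\end{align*}
Since $\nu_0$ is a constant multiple of $\eps^{-2^n}$, these are the stated bounds.

\subsection*{C. Proof for Proposition~\ref{prop:exact}}

We use a standard averaging fact. Suppose that a smooth control-affine system has a solution on $[0,T]$ under an input $F$. If inputs $F^\nu$ are uniformly bounded and $\int_0^t(F^\nu-F)\to0$ uniformly, then the corresponding states converge uniformly. This follows from one integration by parts and Gronwall's inequality, and it is uniform over compact families of inputs.

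Choose coordinates on the state space of subchain $0$, centered at $(\bar x(T),\dot{\bar x}(T))$, and let $\mathcal B$ be a small closed ball about the origin. Modify $\bar x$ near $T$ to obtain references $\bar x^\xi$, smooth in $\xi\in\mathcal B$, that end at the state $\xi$ and stay within $\eps/2$ of $\bar x$.

We claim that for every $k$ and $\gamma>0$ there is a force $F_k^\xi(t)$, smooth in $(\xi,t)$, under which subchain $k$, started on the reference, follows $\bar x^\xi$ within $\gamma$ and ends within $\gamma$ of its terminal state. By the averaging fact, such a force can always be taken to vanish near $t=0$ and $t=T$.

For $k=n$, take $m_n(\ddot{\bar x}^\xi_n-ge_3)$. Suppose that $F=F_k^\xi$ has been found with a tolerance much smaller than $\gamma$. Write $\bar q=\bar q_k^\xi$ and $F_\perp=F-(F\cdot\bar q)\bar q$. For $\kappa,\nu>0$, define
\begin{gather*}
v=\bar q+\kappa F_\perp\cos\nu t,\qquad q_k=v/|v|,\\
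F^\nu=(F\cdot\bar q+2\kappa^{-1}\cos\nu t)\,v.
\end{gather*}
Then $F^\nu$ is a multiple of $q_k$, and
\begin{align*}
F^\nu-F=\{\kappa(F\cdot\bar q)F_\perp+2\kappa^{-1}\bar q\}\cos\nu t+F_\perp\cos2\nu t.
\end{align*}
First choose $\kappa$ so small that $q_k$ is close to $\bar q$. Then choose $\nu$ so large that replacing $F$ by $F^\nu$ changes the state of subchain $k$ very little. Near both ends of the interval, $q_k=\bar q$. Hence \eqref{eq:inv} gives the required force for subchain $k-1$, which proves the claim.

It remains to realize $F_0^\xi$ approximately by thrust. To obtain $|R-\bar R|\le\eps$, repeat the last construction with $\bar q=\bar Re_3$. Take $R=\bar RQ(\theta)$ with $Re_3=v/|v|$, and $f=-F^\nu\cdot Re_3$.

To obtain $f>0$ instead, take a smooth attitude history with the prescribed end states that equals $R_*(\nu t)$ on $[1/\nu,T-1/\nu]$. Let $b=-Re_3$, and let $\Sigma$ be the mean of $b_*b_*^T$, which is positive-definite. Set $f=K+b\cdot\Sigma^{-1}F_0^\xi$, with $K$ so large that $f>0$. Then $\int_0^t(fb-F_0^\xi)\to0$ uniformly as $\nu\to\infty$.

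In both cases, $M$ is defined by \eqref{eq:att}, and the attitude has the exact end states. The terminal state $\Psi(\xi)$ of the chain is continuous in $\xi$, and $|\Psi(\xi)-\xi|$ can be made smaller than the radius of $\mathcal B$. By Brouwer's theorem, $\xi\mapsto\xi-\Psi(\xi)$ has a fixed point. At that point $\Psi(\xi)=0$, as required.

\subsection*{D. Proof for Proposition~\ref{prop:lower}}

Here the constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend on the model, the references and $I$, but not on $\eps$ or the solution. We take $\eps$ small. Fix a nonzero smooth function $0\le\chi\le1$ supported in a short interval about $t_0$, inside $I$. That interval depends only on the references, and all pointwise estimates are made on it. Write $\|v\|^2=\int\chi^2|v|^2dt$, and define
\begin{gather*}
U_k=\sum_{j\ge k}|\dot{\tilde x}_j|,\qquad P=\bar q_n\cdot\dot{\tilde x}_n,\\
u_k=\|U_k\|,\qquad p=\|P\|.
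\end{gather*}
Note that $|P|\le U_n\le\cdots\le U_0$, and that $\dot q_j=O(1+U_{j-1})$ for $j\geq 1$.

\emph{Step 1: an interpolation inequality.} If $\xi=O(\eps)$ and $\ddot\xi=\dot\alpha+\beta$, then
\begin{align}
\|\dot\xi\|^2\lesssim\|\alpha\|^2+\eps\int\chi^2|\beta|\,dt+\eps^2.\label{eq:int}
\end{align}
Indeed, multiplying the equation by $\chi^2\xi$ and integrating by parts gives
\begin{align*}
\|\dot\xi\|^2=\int\big\{\chi^2\dot\xi\cdot\alpha+2\chi\dot\chi\,\xi\cdot(\alpha-\dot\xi)-\chi^2\xi\cdot\beta\big\}dt,
\end{align*}
and \eqref{eq:int} follows from Young's inequality.

By \eqref{eq:aff}, every $\ddot{\tilde x}_j$ is $O(1+U_0^2+|f|)$. Apply \eqref{eq:int} with $\alpha=0$, sum over $j$, and absorb $\eps u_0^2$ into the left side. This gives
\begin{align}
u_0^2\lesssim\eps+\eps\int\chi^2|f|\,dt.\label{eq:top}
\end{align}

\emph{Step 2: all tensions are tied to one scalar.} By \eqref{eq:g1}, the products $q_i\cdot q_{i+1}$ are bounded away from zero for $1\le i<n$. Solving \eqref{eq:rec} successively for $i=n,\ldots,2$ gives
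\begin{align*}
\sigma_k=c_k(q_k,\ldots,q_n)\,\sigma_n+O(1+U_k^2),\qquad1\le k\le n,
\end{align*}
with $c_k$ smooth near the reference. The payload equation, multiplied by $\bar q_n$, gives
\begin{align*}
\sigma_n=-\frac{m_n}{q_n\cdot\bar q_n}\dot P+O(1+U_n).
\end{align*}
Substituting these into \eqref{eq:newton}, we obtain
\begin{align}
\ddot{\tilde x}_j=\Xi_j\dot P+O(1+U_j^2),\qquad1\le j\le n,\label{eq:Xi}
\end{align}
where $\Xi_j$ is a smooth function of $(t,q_j,\ldots,q_n)$. In particular, $\dot\Xi_j=O(1+U_{j-1})$. Let $\bar\Xi_j(t)$ be its value on the reference. From \eqref{eq:rec} with $i=n$,
\begin{align}
\bar\Xi_n&=\bar q_n,\nonumber\\
\bar\Xi_{n-1}&=\Big(1+\frac{m_n}{m_{n-1}}\Big)\frac{\bar q_{n-1}}{\bar q_{n-1}\cdot\bar q_n}-\frac{m_n}{m_{n-1}}\bar q_n.\label{eq:Xibar}
\end{align}

Rewrite \eqref{eq:Xi} as
\begin{align*}
\ddot{\tilde x}_j=\frac d{dt}(\Xi_jP)+O(1+U_j^2+|P|U_{j-1}).
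\end{align*}
Apply \eqref{eq:int} and the Cauchy-Schwarz inequality, sum over $j\ge k$, and absorb $\eps u_k^2$. This yields
\begin{align}
u_k^2\lesssim p^2+\eps+\eps\,p\,u_{k-1},\qquad1\le k\le n.\label{eq:casc}
\end{align}

\emph{Step 3: the part of the motion not explained by $P$.} Let $z=\bar q_n\cdot\tilde x_n$. Then $z=O(\eps)$, $\dot z=P+O(\eps)$, and $\ddot z=\dot P+O(1+U_n)$. For $j\in\{n-1,n\}$, put $\xi_j=\tilde x_j-\bar\Xi_jz$, and let $w=\|\dot\xi_{n-1}\|+\|\dot\xi_n\|$. We have $\xi_j=O(\eps)$ and
\begin{align}
\dot{\tilde x}_j=\bar\Xi_jP+\dot\xi_j+O(\eps).\label{eq:split}
\end{align}
By \eqref{eq:Xi},
\begin{align*}
\ddot\xi_j=\frac d{dt}\{(\Xi_j-\bar\Xi_j)P\}+O(1+U_j^2+|P|U_{j-1}).
\end{align*}
Since $\Xi_j-\bar\Xi_j=O(\eps)$, \eqref{eq:int} gives
\begin{align*}
w^2\lesssim\eps^2p^2+\eps(1+u_{n-1}^2+p\,u_{n-2}).
\end{align*}
Using \eqref{eq:casc} with $k=n-1$, we conclude that
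\begin{align}
w^2\lesssim\eps(1+p^2+p\,u_{n-2}).\label{eq:wup}
\end{align}

\emph{Step 4: force balance at the payload.} Define
\begin{align*}
G=(ge_3-\ddot{\bar x}_n)\times\bar q_n,\qquad H=\frac1{l_n}\bar\Xi_{n-1}\times\bar\Xi_n.
\end{align*}
By \eqref{eq:Xibar} and \eqref{eq:g2}, $H$ is nonzero and orthogonal to $\bar q_{n-1}$, whereas $G\cdot\bar q_{n-1}\ne0$. Thus $G$ and $H$ are linearly independent at $t_0$. If the support of $\chi$ is short enough, there is a constant vector $d$ with $d\cdot G\ge1$ and $d\cdot H\ge1$ on it.

As $\ddot x_n-ge_3$ is a multiple of $q_n$, we have
\begin{align*}
\ddot{\tilde x}_n\times q_n=G+O(\eps),\qquad q_n=\bar q_n+\frac{\tilde x_n-\tilde x_{n-1}}{l_n}.
\end{align*}
Multiply the first identity by $\chi^2$ and integrate. The term containing $\bar q_n$ is $O(\eps)$ after two integrations by parts. One integration by parts in the remaining term gives
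\begin{align*}
\int\chi^2\Big(G+\frac1{l_n}\dot{\tilde x}_{n-1}\times\dot{\tilde x}_n\Big)dt=O(\eps(1+u_n)).
\end{align*}
By \eqref{eq:split}, $u_n\lesssim p+w+\eps$, and the last equation implies
\begin{align*}
\Big|\int\chi^2(G+P^2H)\,dt\Big|\lesssim pw+w^2+\eps(1+p+w).
\end{align*}
Taking the product with $d$ shows that the left side is $\gtrsim1+p^2$. For small $\eps$, Young's inequality then gives $w^2\gtrsim1+p^2$. Comparing with \eqref{eq:wup}, we find $\eps\,p\,u_{n-2}\gtrsim1+p^2$. With $\lambda=1+p$, this gives
\begin{align}
u_{n-2}\gtrsim\lambda\,\eps^{-1}.\label{eq:seed}
\end{align}

\emph{Step 5: doubling.} Suppose that $k\ge1$ and $u_k\gtrsim\lambda\eps^{-s}$ with $s\ge1$. Then $p^2+\eps\le\lambda^2\lesssim\eps^2u_k^2$, so these terms can be absorbed in \eqref{eq:casc}. Hence
\begin{align*}
u_{k-1}\gtrsim\frac{u_k^2}{\eps\lambda}\gtrsim\lambda\,\eps^{-(2s+1)}.
\end{align*}
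Applying this $n-2$ times to \eqref{eq:seed} gives
\begin{align}
u_0\gtrsim\lambda\,\eps^{-(2^{n-1}-1)}.\label{eq:u0}
\end{align}
By \eqref{eq:top}, $\int\chi^2|f|\,dt\gtrsim u_0^2/\eps\gtrsim\eps^{-(2^n-1)}$. This proves (i).

\emph{Step 6: prescribed attitude.} Under the assumptions of (ii), equation \eqref{eq:rec} with $i=1$ can also be solved for $\sigma_0=f$. Thus \eqref{eq:Xi} holds for $j=0$, with $\dot\Xi_0=O(1+U_0+|\Omega|)$. The argument for \eqref{eq:casc} gives
\begin{align*}
u_0^2\lesssim p^2+\eps+\eps\,p\,\|\Omega\|.
\end{align*}
As in Step 5, \eqref{eq:u0} then implies $\|\Omega\|\gtrsim\eps^{-(2^n-1)}$. By \eqref{eq:att}, $\ddot R=O(|\Omega|^2+|M|)$. Applying \eqref{eq:int} to $R-\bar R$ with $\alpha=0$ yields
\begin{align*}
\|\Omega\|^2\lesssim1+\eps\int\chi^2|M|\,dt,
\end{align*}
which proves the bound on $M$.

For the thrust, write $F_0=-f\bar Re_3+O(\eps|f|)$, and use this form in \eqref{eq:newton} and in \eqref{eq:con} with $i=1$. Since $\bar Re_3\cdot q_1$ is bounded away from zero, we can solve for $f$ as before. We obtain
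\begin{align*}
\ddot{\tilde x}_0=\Xi_*\dot P+O(1+U_0^2+\eps|f|),
\end{align*}
where $\Xi_*$ depends only on $(t,q_1,\ldots,q_n)$. Hence $\dot\Xi_*=O(1+U_0)$. Now \eqref{eq:int} and \eqref{eq:casc} with $k=1$ give
\begin{align*}
u_0^2\lesssim p^2+\eps+\eps^2\int\chi^2|f|\,dt.
\end{align*}
By \eqref{eq:u0}, $\int\chi^2|f|\,dt\gtrsim u_0^2/\eps^2\gtrsim\eps^{-2^n}$.

\subsection*{E. Proof for Proposition~\ref{prop:comp}}

Let $\bar N_\perp$ be the component of $\bar N_k$ normal to $\bar q_k$. Choose $\chi$ as in Appendix D, supported where $\bar N_\perp\ne0$. Summing \eqref{eq:newton} over the masses $k,\ldots,n$ gives
\begin{align*}
\sigma_kq_k=\bar N_k-\sum_{j\ge k}m_j\ddot{\tilde x}_j.
\end{align*}
For any fixed smooth $\psi(t)\in\Re^3$, two integrations by parts yield
\begin{align*}
\int\chi^2\sigma_k\,q_k\cdot\psi\,dt=\int\chi^2\bar N_k\cdot\psi\,dt+O(\eps).
\end{align*}
First take $\psi=\bar N_\perp$. The right side tends to a positive constant, while $q_k\cdot\psi=O(\eps)$. Hence $\int\chi^2|\sigma_k|\,dt\gtrsim1/\eps$.

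Next take $\psi=\bar q_k$, and let $\sigma_k^\pm=\max\{\pm\sigma_k,0\}$. Since $1/2\le q_k\cdot\bar q_k\le1$, we get
\begin{align*}
\int\chi^2\sigma_k^+\,dt\le2\int\chi^2\sigma_k^-\,dt+O(1).
\end{align*}
These two estimates prove the first inequality.

Finally, $|\sigma_k|\lesssim1+U_0^2+|f|$ by \eqref{eq:aff}. Estimate \eqref{eq:top} did not use genericity, so
\begin{align*}
\frac1\eps\lesssim\int\chi^2|\sigma_k|\,dt\lesssim1+\int\chi^2|f|\,dt,
\end{align*}
which proves the second inequality.

\begin{thebibliography}{99}

\bibitem{SLK13}
K.~Sreenath, T.~Lee, and V.~Kumar, ``Geometric control and differential flatness of a quadrotor UAV with a cable-suspended load,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2013.

\bibitem{GLL13}
F.~A. Goodarzi, D.~Lee, and T.~Lee, ``Geometric stabilization of a quadrotor UAV with a payload connected by flexible cable,'' arXiv:1309.6717, 2013.

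\bibitem{GLL15}
F.~A. Goodarzi, D.~Lee, and T.~Lee, ``Geometric control of a quadrotor UAV transporting a payload connected via flexible cable,'' arXiv:1407.8164, 2014.

\bibitem{LLM12}
T.~Lee, M.~Leok, and N.~H. McClamroch, ``Dynamics and control of a chain pendulum on a cart,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2012, pp. 2502--2508.

\bibitem{KWS18}
P.~Kotaru, G.~Wu, and K.~Sreenath, ``Differential-flatness and control of quadrotor(s) with a payload suspended through flexible cable(s),'' arXiv:1711.04895, 2017.

\bibitem{PP16}
H.~Pham and Q.-C. Pham, ``Robotic manipulation of a rotating chain,'' arXiv:1604.01507, 2016.

\bibitem{RSC26}
A.~Rapuano, Y.~Shen, F.~Califano, C.~Gabellieri, and A.~Franchi, ``Nonlinear predictive control of the continuum and hybrid dynamics of a suspended deformable cable for aerial pick and place,'' arXiv:2602.17199, 2026.

\bibitem{Ach93}
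D.~J. Acheson, ``A pendulum theorem,'' \emph{Proceedings of the Royal Society of London A}, vol.~443, 1993.

\bibitem{WB98}
S.~Weibel and J.~Baillieul, ``Open-loop oscillatory stabilization of an $n$-pendulum,'' \emph{International Journal of Control}, vol.~71, 1998.

\bibitem{BR10}
A.~Bressan and F.~Rampazzo, ``Moving constraints as stabilizing controls in classical mechanics,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~196, 2010.

\bibitem{MCB03}
S.~Mart\'inez, J.~Cort\'es, and F.~Bullo, ``Analysis and design of oscillatory control systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~48, 2003.

\bibitem{BS10}
M.~Barbero-Li\~n\'an and M.~Sigalotti, ``High-order sufficient conditions for configuration tracking of affine connection control systems,'' \emph{Systems \& Control Letters}, vol.~59, 2010.

\bibitem{Liu97}
W.~Liu, ``An approximation algorithm for nonholonomic systems,'' \emph{SIAM Journal on Control and Optimization}, vol.~35, 1997.

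\bibitem{MS03}
P.~Morin and C.~Samson, ``Practical stabilization of driftless systems on Lie groups: the transverse function approach,'' \emph{IEEE Transactions on Automatic Control}, vol.~48, 2003.

\bibitem{Jea03}
F.~Jean, ``Entropy and complexity of a path in sub-Riemannian geometry,'' \emph{ESAIM: Control, Optimisation and Calculus of Variations}, vol.~9, 2003.

\bibitem{Jea96}
F.~Jean, ``The car with $n$ trailers: characterization of the singular configurations,'' \emph{ESAIM: Control, Optimisation and Calculus of Variations}, vol.~1, 1996.

\end{thebibliography}

\end{document}
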